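# HOW MANY NEIGHBORS DOES INTEGRATED CROSS-VALIDATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated cross-validation selects the bandwidth of a local linear estimator by comparing it with a pilot fit to $k$ left-out nearest neighbors. It is known to be asymptotically optimal for the unweighted integrated square error when $k$ grows like a small power of the sample size $n$. We determine how far $k$ can be reduced. We assume a nonlinear $C^2$ regression function, a positive continuous design density, errors with all moments finite, and a unimodal Lipschitz kernel. If the kernel vanishes to order $\gamma$ at the ends of its support, then a fixed $k\ge 3$ gives asymptotic optimality if and only if $k>3+\gamma/3$. For normal errors, we find the exact exponent of the error below this threshold. A number of neighbors proportional to $\log n$ suffices for every such kernel, and this order is sharp. For any range of $k$ that is $o(\log n)$, we construct an infinitely differentiable kernel for which, under normal errors, the selected bandwidth has the worst error exponent in the search interval.

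*Key words and phrases:* bandwidth selection, integrated cross-validation, local linear estimator, lower bound, nearest neighbors, pseudo-labels.

## 1. Introduction

In random design regression, ordinary cross-validation aims at a square error weighted by the design density (Härdle and Marron 1985). Chang, Deng, Lin, and Chu (2005) introduced integrated cross-validation (ICV) to remove this weight. At each point $x$, they set aside the $k$ nearest observations and fit a kernel weighted line to them. We call this fit the *pilot*. The local linear estimator (LLE) computed from the other observations is compared with the pilot, and the squared difference is integrated over $x$. They showed that the resulting bandwidth is asymptotically optimal for the unweighted integrated square error (UISE) when $k$ is of order $n^\rho$, for a small $\rho>0$.

The role of this growth condition is unclear. Ordinary cross-validation leaves out one observation, and the values of $k$ selected in the four data examples of Chang et al. are all below ten. One might expect any $k$ for which the pilot line is defined to be enough.

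We show that the answer depends on how fast the kernel vanishes at the ends of its support. Under the assumptions of Section 3, a kernel that vanishes to order $\gamma$ needs exactly $k>3+\gamma/3$. Thus the Epanechnikov kernel needs four neighbors and the tricube kernel needs five. For normal errors, the kernel proportional to $\exp\{-1/(1-u^2)\}$ has its threshold at $(2/5)\log n/\log\log n$, and $\log n$ is the smallest order that serves all kernels in our class.

The mechanism is as follows. In a few windows, two design points nearly coincide, while the other neighbors lie close to them or have almost no kernel weight. The pilot line is then very steep. Such windows make the integral of the pilot a noisy estimate of $\int m$, where $m$ is the regression function. We prove that, for normal errors and $k\le\log n$, this noise passes to the selected curve estimate. It matters once it exceeds $n^{-2/5}$, the error of the best curve estimate.

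Three lines of earlier work are close to ours. Seifert and Gasser (1996) showed that sparse or clustered points can give local polynomial estimators infinite variance; see also Hall and Turlach (1997). The basic instability is their observation. Our threshold, however, is not the point at which the pilot acquires a finite variance (Section 4.1).

Lewbel and Schennach (2007), Holzmann and Meister (2024), and Viel (2026) obtained root-$n$ estimates of integrals of a regression function from a fixed number of neighbors. The last two papers give sufficient numbers of neighbors for polynomial fits without kernel weights. They do not treat bandwidth selection.

Wang (2023) and Weill and Wang (2026) proved upper bounds for selection by pseudo-labels with sample splitting, showing that an undersmoothed pilot can select well. Our general upper bound, Theorem 3.4(i), rests on the same principle. It is also known that a noisy risk estimate can mislead a selector (Cavalier and Golubev 2006, Kouw and Loog 2018). To our knowledge, the converse in Theorem 3.4(ii) and the thresholds in Theorems 3.1–3.3 are new.

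Section 2 defines the selector, and Section 3 states the results. Examples are given in Section 4 and proofs in Section 5.

## 2. Regression Settings and Bandwidth Selectors

We observe the first $n$ terms of an independent and identically distributed sequence $(X_i,Y_i)$, where
$$Y_i=m(X_i)+\epsilon_i$$
and $X_i$ has density $f$ on $[0,1]$. For a kernel $K$ and a bandwidth $h$, put $Z_i=(x-X_i)/h$ and $S_j=(nh)^{-1}\sum_iZ_i^jK(Z_i)$. The LLE (Fan and Gijbels 1996) is
$$\hat m(x)=\sum_i\omega_i(x;h)Y_i,\qquad \omega_i(x;h)=\frac{K(Z_i)(S_2-S_1Z_i)}{nh(S_0S_2-S_1^2)},\tag{2.1}$$
with value zero when the denominator vanishes. Its UISE is $d_U(h)=\int_0^1(\hat m-m)^2$.

Let $\varphi_k(x)$ be the distance from $x$ to its $k$th nearest design point. Write $\hat m_k(x)$ for the LLE with the $k$ nearest observations deleted. The pilot $\hat Y_k(x)$ of Chang et al. is the LLE with bandwidth $\varphi_k(x)$, and their criterion is
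$$ICV(h,k)=\int_0^1\{\hat m_k(x)-\hat Y_k(x)\}^2dx .$$
The $k$th neighbor has kernel weight zero, so the pilot line is defined only for $k\ge3$.

Let $\hat h_k$ minimize $ICV(\cdot,k)$ on an interval $H_n$. Joint minimization over $h\in H_n$ and $k\in K_n$ gives $\hat k$ and $\hat h_{ICV}=\hat h_{\hat k}$. Any measurable choice of minimizers is allowed; by Lemma 5.1, they exist almost surely for large $n$. The selector is *asymptotically optimal*, in the sense of Shibata (1981), if
$$\mathcal R_n=d_U(\hat h_{ICV})\Big/\inf_{h\in H_n}d_U(h)\to1\quad\text{almost surely}.$$

We shall also consider a *general pilot* $\hat Y_k(x)=\sum_il_i(x)Y_i$. Its weights depend only on the design and are bounded in $x$. For almost every $x$, they sum to one and vanish outside the $k$ nearest neighbors. Define
$$W_i=\int_0^1l_i,\quad W_i^+=\int_0^1|l_i|,\quad V_k=\sum_iW_i^2,\quad V_k^+=\sum_i(W_i^+)^2,\quad \Lambda_k=\sum_iW_i^+ .$$
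If the errors have variance $\sigma^2$, then $\sigma^2V_k$ is the variance of $\int_0^1\hat Y_k$ given the design.

## 3. Theoretical Results

We use the following assumptions.

(A1) The function $m$ is twice continuously differentiable on $[0,1]$ and is not a straight line.

(A2) The density $f$ is continuous and positive on $[0,1]$.

(A3) The errors are independent of the design. They have mean zero, variance $\sigma^2>0$, and finite moments of every order.

(A4) The kernel $K$ is a symmetric probability density. It is Lipschitz on the real line, nonincreasing on $[0,\infty)$, and positive exactly on $(-1,1)$.

(A5) For a fixed $0<\rho<1/10$, we have $H_n=[\rho n^{-1+2\rho},\rho^{-1}n^{-2\rho}]$, and $K_n$ is a nonempty nonrandom set of integers in $[3,\rho^{-1}n^\rho]$.

The interval $H_n$ is that of Chang et al., who take $K_n=[\rho n^\rho,\rho^{-1}n^\rho]$. On $H_n$, the smallest UISE has order $n^{-4/5}$ and the largest has order $n^{-2\rho}$. Conditions on $K_n$ are needed only for large $n$.

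Theorems 3.1–3.3 concern the local linear pilot. We say that $K$ has *edge order* $\gamma\ge1$ if $K(u)/(1-|u|)^\gamma$ is bounded away from zero and infinity on $(-1,1)$.

**Theorem 3.1.** *Assume (A1)–(A5), and let $K$ have edge order $\gamma$.*

*(i) If $\min K_n>3+\gamma/3$, then $\hat h_{ICV}$ is asymptotically optimal.*

*(ii) If $K_n=\{k\}$ for a fixed $k$ with $3\le k\le3+\gamma/3$, then $\liminf_nP(\mathcal R_n>A)>0$ for every $A>1$.*

*(iii) In case (ii), if the errors are normal, then*
$$d_U(\hat h_{ICV})=n^{-\lambda+o_p(1)},\qquad\lambda=\max\Big\{2\rho,\ \frac{4(k-3)}{\gamma+2(k-3)}\Big\}.$$

Note that $\lambda<4/5$ whenever $k<3+\gamma/3$. For kernels that vanish faster than every power, the threshold grows with $n$.

**Theorem 3.2.** *Assume (A1)–(A5). Suppose that, for some $\beta>0$, $(1-u)^\beta\log\{1/K(u)\}$ is bounded away from zero and infinity as $u\uparrow1$. Put*
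$$k_n^*=\frac{2\beta}{5}\,\frac{\log n}{\log\log n}.$$

*(i) If $\liminf_n\min K_n/k_n^*>1$, then $\hat h_{ICV}$ is asymptotically optimal.*

*(ii) Let the errors be normal and $\limsup_n\max K_n/k_n^*\le a<1$. Put $\lambda=\max(2\rho,4a/5)$. Then $P\{d_U(\hat h_{ICV})\ge n^{-\lambda-\delta}\}\to1$ for every $\delta>0$. If also $\min K_n/k_n^*\to a$, then $d_U(\hat h_{ICV})=n^{-\lambda+o_p(1)}$.*

The next theorem shows how far $n^\rho$ can be lowered with no condition on the kernel beyond (A4).

**Theorem 3.3.** *Assume (A1)–(A3) and (A5).*

*(i) Suppose that $\liminf_n\min K_n/\log n>0$, or that $\max K_n\ge\log^2n$. Then $\hat h_{ICV}$ is asymptotically optimal for every kernel satisfying (A4).*

*(ii) Suppose that $\max K_n=o(\log n)$. Then there is an infinitely differentiable kernel satisfying (A4), depending only on the sequence $K_n$, for which normal errors give $d_U(\hat h_{ICV})=n^{-2\rho+o_p(1)}$.*

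These results rest on a pair of bounds for general pilots that satisfy
$$\max_{k\in K_n}\Lambda_k=o(n^\delta)\quad\text{almost surely, for every }\delta>0.\tag{3.1}$$
Lemma 5.4 verifies (3.1) for the local linear pilot.

**Theorem 3.4.** *Assume (A1)–(A5), where $K_n$ may also contain 1 and 2. Use a general pilot satisfying (3.1), and let $\delta>0$.*

*(i) Almost surely, for large $n$ and uniformly in $k\in K_n$,*
$$d_U(\hat h_k)^{1/2}\le\{1+o(1)\}\inf_{h\in H_n}d_U(h)^{1/2}+n^\delta(V_k^+)^{1/2}.$$

*(ii) If the errors are normal and $\max K_n\le\log n$, then*
$$P\{d_U(\hat h_k)\ge n^{-\delta}\min(V_k,n^{-2\rho})\ \text{ for all }k\in K_n\}\to1 .$$

## 4. Examples

### 4.1 Common kernels

Table 1 applies Theorem 3.1. For every kernel listed, $k=3$ gives the worst exponent $\lambda=2\rho$ under normal errors.

Table 1. The least fixed $k$ giving asymptotic optimality, and the behavior at $k=4$. Rates are for normal errors.

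| Kernel | $\gamma$ | Least $k$ | Behavior at $k=4$ |
|---|---|---|---|
| Triangular, Epanechnikov | 1 | 4 | optimal |
| Biweight | 2 | 4 | optimal |
| Triweight, tricube | 3 | 5 | $n^{-4/5+o_p(1)}$, not optimal |
| $c(1-u^2)^4$ | 4 | 5 | $n^{-2/3+o_p(1)}$ |
| $c(1-u^2)^6$ | 6 | 6 | $n^{-1/2+o_p(1)}$ |

A poor pilot can still select optimally. For fixed $k$, its conditional variance is at least $\sigma^2/k$, so it is inconsistent in mean square. For $\gamma=k=5$, Lemmas 5.4 and 5.5 give $V_k=n^{-8/9+o_p(1)}$. The weights are then so heavy-tailed that even the integral of the pilot loses the variance order $1/n$. ICV is nevertheless asymptotically optimal.

The number $k_n^*$ in Theorem 3.2 grows very slowly. That theorem limits what can be proved asymptotically, and is not meant as a rule for moderate samples.

### 4.2 A pilot without a threshold

Suppose that the pilot has nonnegative weights, as does the average of the $k$ nearest responses. Then $\Lambda_k=1$, and Lemma 5.1 gives $V_k^+\le2\sup_x\varphi_k(x)=O(n^{-9/10})$ almost surely. By Theorem 3.4(i), this version of ICV is asymptotically optimal for every kernel in (A4), even with $k=1$. The thresholds above are therefore the cost of fitting a slope in the pilot.

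## 5. Proofs

The letters $c,C$ denote positive constants independent of $n,k,h,x$, and $n$ is always large. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2[0,1]$ norm, and $E_X$ for expectation given the design. We ignore the finitely many $x$ at which distances to design points are tied.

Put $\kappa=k+\log n$ and $\hat m_0=\hat m$. Let $\omega^k(x;h)$ be the weight vector of $\hat m_k(x)$, and set $e_k=\hat m_k-m$ and $b_k=E_Xe_k$. Define
$$D(h)=\frac{\sigma^2}{nh}\int K^2\int_0^1\frac1f+\frac{h^4}4\Big(\int u^2K(u)\,du\Big)^2\int_0^1(m'')^2 .$$
Its minimizer $h_0$ has order $n^{-1/5}$ and lies in $H_n$. We have $D(uh_0)=D(h_0)(u^4+4/u)/5$, and
$$cn^{-4/5}\le D(h)\le Cn^{-2\rho}\qquad(h\in H_n).\tag{5.1}$$

### 5.1 Expansion of the criterion

This subsection adapts the moment method of Härdle and Marron (1985) and Chang et al. (2005). We condition on the design, since unconditional moments need not exist.

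**Lemma 5.1.** *There are design events $\mathcal E_n$, with $P(\mathcal E_n^c)=O(n^{-2})$, on which the following hold uniformly in $x,y\in[0,1]$, $h\in H_n$, and $0\le k\le\rho^{-1}n^\rho$, with $\varphi_0=0$.*

*(a) We have $\varphi_k(x)\le C\kappa/n$, and the design points are at least $2n^{-4}$ apart.*

*(b) The weights $\omega^k_j(x;h)$ reproduce linear functions. They vanish outside the at most $Cnh$ indices with $|X_j-x|\le h$. They are Lipschitz in $h$, with $|\omega_j^k|+h|\partial_h\omega_j^k|\le C/(nh)$. Also, $|\omega^k|^2\ge c/(nh)$.*

*(c) If $|x-y|\le\varphi_k(x)$, then $|\omega^k(x;h)-\omega^0(y;h)|\le C\kappa^{1/2}/(nh)$.*

*(d) We have $E_X\|e_k\|^2=D(h)\{1+o(1)\}$.*

*(e) If $k\ge\log^2n$, the local linear pilot satisfies $|l_i(x)|\le C/k$.*

*Proof.* Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$. With probability $1-O(n^{-2})$, the number of design points in every interval $I\subset[0,1]$ differs from $n\int_If$ by at most $C\{(n|I|\log n)^{1/2}+\log n\}$. A union bound over pairs gives the spacing bound with probability $1-O(n^{-2})$. Let $\mathcal E_n$ be the intersection of these events. Then (a) holds, and $\varphi_k(x)\ge ck/n$ for $k\ge\log^2n$.

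For Lipschitz $g$ supported on $[-1,1]$, integration by parts gives
$$(nh)^{-1}\sum_ig(Z_i)=f(x)\int_{\{u:\,x-hu\in[0,1]\}}g(u)\,du+o(1),$$
uniformly for $cn^{-1}\log^2n\le h\le\max H_n$. The domain of integration contains $[0,1]$ or $[-1,0]$. Hence the $S_j$ are bounded and $S_0S_2-S_1^2\ge c$. Taking $h=\varphi_k(x)$ proves (e).

For $h\in H_n$, deleting $k$ points changes each normalized sum by $O\{k/(nh)\}=o(1)$. The derivatives of $S_j$ in $x$ and $h$ are $O(1/h)$. Thus (2.1) gives (b), where the last assertion follows from $\sum_j\omega_j^k=1$ and the Cauchy–Schwarz inequality.

In (c), $k$ weights of size $O\{1/(nh)\}$ are deleted. Each of the other $O(nh)$ weights changes by $O\{\kappa/(nh)^2\}$. Since $\kappa\le nh$, this proves (c).

Finally, Taylor's formula and the last display give, for $h\le x\le1-h$,
$$b_k(x)=\frac{h^2}{2}\Big\{m''(x)\int u^2K(u)\,du+o(1)\Big\},\qquad|\omega^k|^2=\frac{\int K^2+o(1)}{nhf(x)}.$$
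On the two boundary strips, (b) gives $b_k=O(h^2)$ and $|\omega^k|^2=O\{1/(nh)\}$. This proves (d). ∎

Call
$$G=\sum_iq_i\epsilon_i+\sum_{i,j}q_{ij}(\epsilon_i\epsilon_j-E\epsilon_i\epsilon_j)$$
a *form* if its coefficients depend only on the design, and put $[G]^2=\sum q_i^2+\sum q_{ij}^2$. The inequalities of Whittle (1960) state that $E_X|G|^p\le C_p[G]^p$ for every $p\ge2$. If the coefficients are Lipschitz in $h$, Minkowski's inequality therefore gives
$$\Big(E_X\sup_{h\le u\le h'}|G(u)|^p\Big)^{1/p}\le C_p\Big\{[G(h)]+\int_h^{h'}[\partial_uG(u)]\,du\Big\}.\tag{5.2}$$
Take $p$ large and use Markov's inequality. For polynomially many such suprema, all are at most $n^\delta$ times the corresponding expression in braces, with conditional probability $1-O(n^{-2})$.

For a general pilot, define
$$F_k(h)=ICV(h,k)-\|\hat Y_k-m\|^2,\qquad Q_k(h)=\int_0^1e_k(x)\sum_il_i(x)\epsilon_i\,dx.$$
Then $\hat h_k$ minimizes $F_k$. The quantity $Q_k$ is a form, with $q_i=\int l_ib_k$ and $q_{ij}=\int l_i\omega_j^k$. Indeed, $q_{ii}=0$ because the pilot uses only deleted observations.

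**Lemma 5.2.** *Under (3.1), for every $\delta>0$, almost surely for large $n$ and uniformly on $H_n\times K_n$,*
$$d_U(h)=D(h)\{1+o(1)\},\qquad\|e_k\|^2=D(h)\{1+o(1)\},$$
$$F_k(h)=D(h)\{1+o(1)\}-2Q_k(h),\qquad|Q_k(h)|\le n^\delta\{V_k^+D(h)\}^{1/2}.$$

*Proof.* Work on $\mathcal E_n$. The pilot bias $r=E_X\hat Y_k-m$ satisfies $\int|r|\le C\kappa\Lambda_k/n$, and
$$F_k=\|e_k\|^2-2Q_k-2\int e_kr.$$
Put $G_1=\|e_k\|^2-E_X\|e_k\|^2$ and $G_2=\int(e_k-b_k)r$. The inner product $\Omega(x,y)=\langle\omega^k(x;h),\omega^k(y;h)\rangle$ is $O\{1/(nh)\}$ and vanishes for $|x-y|>2h$. Hence
$$[G_1]^2=\iint\{\Omega(x,y)^2+4b_k(x)b_k(y)\Omega(x,y)\}\,dx\,dy\le ChD(h)^2.$$
Since $|b_k|+|\omega^k|\le CD(h)^{1/2}$, we also have
$$[G_2]+\Big|\int b_kr\Big|\le CD(h)^{1/2}\kappa\Lambda_k/n,\qquad[Q_k]\le C\{V_k^+D(h)\}^{1/2}.\tag{5.3}$$

The vector $h\partial_h\omega^k$ obeys the same size and support bounds as $\omega^k$, and it annihilates linear functions. Thus $|h\partial_hb_k|\le Ch^2$, and the three bounds on forms remain true after applying $h\partial_h$.

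Now use (5.2) on dyadic subintervals of $H_n$, together with the Borel–Cantelli lemma. The claims follow from Lemma 5.1(d), because $h^{1/2}\le Cn^{-\rho}$ and $\kappa\Lambda_k/n=o(n^{-4/5})$ almost surely. The claim on $d_U$ is the case $k=0$ of the argument for $G_1$. ∎

We need a finer description of $Q_k$. Write $q_{i\cdot}$ for the $i$th row of $(q_{ij})$. On $\mathcal E_n$,
$$|q_{i\cdot}-W_i\omega^0(X_i;h)|+|q_i-W_ib_0(X_i)|\le C\kappa^{1/2}W_i^+D(h).\tag{5.4}$$
The bound on the first term follows from Lemma 5.1(c). For the second, subtract from $m$ its tangent at $X_i$, which changes neither bias. When $|x-X_i|\le\varphi_k(x)$, Lemma 5.1(c) and the Cauchy–Schwarz inequality then give
$$|b_k(x)-b_0(X_i)|\le Ch^2\{\kappa/(nh)\}^{1/2}+C(\kappa/n)^2\le C\kappa^{1/2}D(h).$$

### 5.2 Proof of Theorem 3.4

*Part (i).* Put $y=D(\hat h_k)^{1/2}$, $y_0=D(h_0)^{1/2}$, and $z=n^{\delta/2}(V_k^+)^{1/2}$. Since $F_k(\hat h_k)\le F_k(h_0)$, Lemma 5.2 gives
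$$\{1-o(1)\}y^2-\{1+o(1)\}y_0^2\le2z(y+y_0).$$
Factoring the left side gives $y\le\{1+o(1)\}y_0+3z$, which proves (i).

*Part (ii).* We shall find a small bandwidth at which $F_k$ is very negative, and show that no accurate bandwidth can match it.

Assume $\delta\le1$ and set $\tau=\delta/24$. Fix $k\le\log n$ and a design in $\mathcal E_n$ with $\Lambda_k\le n^\tau$. Write $v=V_k$. If $v<n^{-4/5+\delta/2}$, the required inequality follows from (5.1) and Lemma 5.2. Otherwise, put
$$s=n^{-10\tau}\min(v,n^{-2\rho}),\qquad h_j=\frac{(\log n)^{12(j-1)}}{ns},\qquad1\le j\le J=\lfloor(\log n)^{1/2}\rfloor .$$
Then $h_J/h_1=n^{o(1)}$ and $h_1\le n^{-1/5-2\tau}$. All the $h_j$ lie in $H_n$, and they satisfy $D(h_j)\le Cs$ and $h_j^2\le n^{-2\tau}s^{1/2}$.

*Step 1: reduction to a bilinear form.* Let $\Gamma=\{i:|W_i|\ge vn^{-5\tau}\}$. Since $\sum|W_i|\le n^\tau$,
$$\sum_{i\notin\Gamma}W_i^2\le vn^{-4\tau},\qquad s\,\#\Gamma\le n^{-4\tau}.$$
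Let $\tilde\omega$ and $\tilde\epsilon$ be the restrictions of $\omega^0$ and $\epsilon$ to the indices outside $\Gamma$. Define
$$g_j=\sum_{i\in\Gamma}W_i\epsilon_i\,\tilde\omega(X_i;h_j).$$
The coefficients of the form $Q_k(h_j)-\langle g_j,\tilde\epsilon\rangle$ have four parts:

- the remainders in (5.4), of norm at most $C\kappa^{1/2}n^\tau s$;
- the linear coefficients $W_ib_0(X_i)$, of norm at most $Cv^{1/2}h_j^2$;
- the rows outside $\Gamma$, of norm at most $Cn^{-2\tau}(vs)^{1/2}$;
- the block $\Gamma\times\Gamma$, of norm at most $Cs(v\,\#\Gamma)^{1/2}$.

Each bound is $O\{n^{-2\tau}(vs)^{1/2}\}$. So, with conditional probability $1-O(n^{-2})$,
$$|Q_k(h_j)-\langle g_j,\tilde\epsilon\rangle|\le n^{-\tau}(vs)^{1/2}\qquad(1\le j\le J).\tag{5.5}$$

*Step 2: the vectors $g_j$ are nearly orthogonal.* By Lemma 5.1(b),
$$|\tilde\omega(X_i;h_j)|^2\ge\frac{c}{nh_j}-\frac{C\,\#\Gamma}{(nh_j)^2}\ge\frac{c}{2nh_j}.$$
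Hence $E_X|g_j|^2\ge cv/(nh_j)$.

A centered normal vector $g$ satisfies $Ee^{-t|g|^2}\le(1+2tE|g|^2)^{-1/2}$. Taking $t=1/(2uE|g|^2)$ gives $P(|g|^2\le uE|g|^2)\le(eu)^{1/2}$. We use this with $u=(\log n)^{-4}$.

For $j<j'$, we have $|\langle\tilde\omega(x;h_j),\tilde\omega(y;h_{j'})\rangle|\le C/(nh_{j'})$. So $\langle g_j,g_{j'}\rangle$ is the sum of its mean and a form, both of size at most $Cv/(nh_{j'})$. Apply Whittle's inequality with $p=4$. With conditional probability $1-O\{(\log n)^{-3/2}\}$, we obtain, for all $j$ and all $j'>j$,
$$|g_j|^2\ge\frac{cv}{nh_j\log^4n},\qquad|\langle g_j,g_{j'}\rangle|\le\frac{v\log n}{nh_{j'}}.$$
The cosine of the angle between $g_j$ and $g_{j'}$ is then at most $C(\log n)^5(h_j/h_{j'})^{1/2}\le C/\log n$ in absolute value.

*Step 3: one of the cross terms is large and positive.* Condition also on the errors in $\Gamma$. The variables $\langle g_j,\tilde\epsilon\rangle/(\sigma|g_j|)$ are jointly normal with unit variances. The eigenvalues of their covariance matrix are $1+O(J/\log n)=1+o(1)$. Their joint density is therefore at most $\{1+o(1)\}^J$ times that of independent centered normal variables with variance $1+o(1)$.

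The standard normal distribution function at 1 is less than $0.85$. So the probability that all $J$ variables are at most 1 is at most $0.9^J$. Outside this event, some $j$ has $\langle g_j,\tilde\epsilon\rangle\ge n^{-o(1)}(vs)^{1/2}$. By (5.5), with conditional probability $1-O\{(\log n)^{-3/2}\}$,
$$\max_jQ_k(h_j)\ge n^{-\tau}(vs)^{1/2}.\tag{5.6}$$

*Step 4: comparison.* By (5.4), $[Q_k(h)]\le C\{vD(h)\}^{1/2}+C\kappa^{1/2}n^\tau D(h)$. Apply (5.2) on intervals with $h'/h\le1+1/n$. The integral term there is at most $Cn^{\tau-1}D(h)^{1/2}\le CD(h)$. Thus, with conditional probability $1-O(n^{-2})$,
$$|Q_k(h)|\le n^{2\tau}\big[\{vD(h)\}^{1/2}+D(h)\big]\qquad(h\in H_n).\tag{5.7}$$

There are at most $\log n$ values of $k$. So (5.6) and (5.7) hold for all relevant $k$ with probability tending to one. Lemma 5.2 and (5.6) then give
$$F_k(\hat h_k)\le Cs-2n^{-\tau}(vs)^{1/2}\le-n^{-\tau}(vs)^{1/2}.$$
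If $D(\hat h_k)\le s$, then (5.7) and $s\le v$ give $F_k(\hat h_k)\ge-4n^{2\tau}\{vD(\hat h_k)\}^{1/2}$. In every case, therefore,
$$D(\hat h_k)\ge n^{-6\tau}s/16=n^{-16\tau}\min(v,n^{-2\rho})/16 .$$
Since $16\tau<\delta$, the proof is complete. ∎

### 5.3 The weights of the local linear pilot

From now on, the pilot is local linear. Put $U_i=(X_i-x)/\varphi_k(x)$, $w_i=K(U_i)$, and $L(x)=\sum_i|l_i(x)|$. A weighted least squares line is an average of the lines through pairs of observations, an identity that goes back to Jacobi (1841). Expanding (2.1) gives it in the form
$$l_i(x)=\sum_{j\ne i}p_{ij}\frac{X_j-x}{X_j-X_i},\qquad p_{ij}=\frac{w_iw_j(X_i-X_j)^2}{\sum_{a<b}w_aw_b(X_a-X_b)^2}.\tag{5.8}$$
In particular, $1\le L\le n^4$ on $\mathcal E_n$. Define
$$\eta(z)=\sup\{y\in[0,1]:K(1-y)\le z\},$$
$$\psi(s)=\sup_{|z|<1}\operatorname{Leb}\{u\in(-1,1):K(u)(u-z)^2\le K(z)s^{-2}\}.$$
By (A4), $\eta(z)\to0$ as $z\downarrow0$. The function $\psi$ is nonincreasing.

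**Lemma 5.3.** *For every $x$, $t>0$, and $3\le k\le n$,*
$$P\{L(x)>t\mid\varphi_k(x)\}\le\pi_k(t):=Ck^4t^{-1}\min\{1,C\psi(t/k^2)\}^{k-3}.$$
*Moreover, $\psi(s)\le2\eta(1/s)+Cs^{-1/2}$. If $K$ has edge order $\gamma$, then $\psi(s)\le Cs^{-\theta}$, where $\theta=\min(1,2/\gamma)$.*

*Proof.* Given $\varphi_k(x)$, the $k-1$ inner values $U_i$, taken in random order, are independent. Their density is at most $\max f/\min f$, because the window meets $[0,1]$ in an interval of length at least $\varphi_k(x)$.

By (5.8), $L\le2\sum_{i<j}p_{ij}/|U_i-U_j|$. Put $s=t/k^2$. If $L>t$, some inner pair has $p_{ij}>s\Delta$, where $\Delta=|U_i-U_j|$. In particular, $\Delta<1/s$. Label the pair so that $w_j\le w_i$. Every other inner point $a$ satisfies $p_{ij}\le w_j\Delta^2/\{w_a(U_a-U_i)^2\}$, and hence
$$K(U_a)(U_a-U_i)^2\le K(U_i)s^{-2}.$$
Given $U_i$, the condition $\Delta<1/s$ has probability at most $C/s$. Independently, each of the other $k-3$ conditions has probability at most $C\psi(s)$. Summing over the ordered pairs proves the first assertion.

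In the set defining $\psi$, either $K(u)\le1/s$ or $(u-z)^2\le K(0)/s$. This proves the second assertion.

For the third, we may take $s\ge1$. Put $y=1-|u|$ and $y'=1-|z|$, so that $y^\gamma(u-z)^2\le C(y')^\gamma s^{-2}$. If $y\ge y'/2$, then $|u-z|\le C/s$. Otherwise $|u-z|\ge y'/2$, so $y^\gamma\le C(y')^{\gamma-2}s^{-2}$. This gives $y\le Cs^{-2/\gamma}$ when $\gamma\ge2$, and $y\le C/s$ when $\gamma<2$. ∎

Put $R(x)=1+n\varphi_k(x)$. For any measurable $B\subset[0,1]$,
$$\sum_i\Big(\int_B|l_i|\Big)^2\le\min\Big\{\Big(\int_BL\Big)^2,\ \frac2n\int_BR^4L^2\Big\}.\tag{5.9}$$
The first bound is immediate. For the second, if $x$ and $y$ share a neighbor, then $1+n|x-y|\le R(x)R(y)$. With $g=R^2L1_B$, the left side is therefore at most
$$\iint\frac{g(x)g(y)}{(1+n|x-y|)^2}\,dx\,dy\le\frac2n\int g^2.$$

**Lemma 5.4.** *The local linear pilot satisfies (3.1). For every $\delta>0$, almost surely for large $n$, the following hold for all $3\le k\le\rho^{-1}n^\rho$.*

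*(a) With $\zeta_n=C\{\eta(n^{-1/10})+n^{-1/20}\}$, we have $V_k^+\le n^\delta\{n^{-9/10}+\zeta_n^{2(k-3)}\}$.*

*(b) Let $K$ have edge order $\gamma$, fix $k_0\ge3$, and put $\alpha=\min\{2,1+\theta(k_0-3)\}$. Then $V_k^+\le n^\delta(n^{-9/10}+n^{2/\alpha-2})$ for $k\ge k_0$.*

*Proof.* For $k\ge\log^2n$, Lemma 5.1 gives $\Lambda_k\le C$ and $V_k^+\le Ck/n$, which suffices. Let $k\le\log^2n$.

We show the dependence of $L$ on the sample size by writing $L_n$. The value $L_n(x)$ differs from $L_{n-1}(x)$ only if $X_n$ is one of the $k$ nearest neighbors of $x$. By exchangeability, this event and $\{L_n(x)>t\}$ occur together with probability $(k/n)P\{L_n(x)>t\}$. Consequently,
$$E\max_{N\le n<2N}\operatorname{Leb}\{L_n>t\}\le(k+1)\pi_k(t).$$
Apply Markov's inequality for all $k\le\log^2(2N)$ and all powers of two $t\in[1/2,(2N)^4]$. Then apply the Borel–Cantelli lemma along $N=2^j$. For every $\tau>0$, almost surely for large $n$, we obtain $\operatorname{Leb}\{L>t\}\le n^\tau\pi_k(t)$ for all these $k$ and $t$.

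On $\mathcal E_n$, split $[0,1]$ into the $O(\log n)$ sets $\{t<L\le2t\}$. Since $t\pi_k(t)\le Ck^4$, summation proves (3.1). Next apply (5.9) to each set, using $R\le C\log^2n$, and sum by the triangle inequality. For $\tau$ small enough, this gives
$$V_k^+\le n^{\delta/2}\sup_{t>0}\ t^2\min\{\pi_k(t)^2,\ \pi_k(t)/n\}.$$

For (a), use the second entry of the minimum when $t\le k^2n^{1/10}$, and the first otherwise. The resulting bounds on the supremum are $Ck^6n^{-9/10}$ and $Ck^8\zeta_n^{2(k-3)}$.

For (b), Lemma 5.3 gives $\pi_k(t)\le Ck^6t^{-\alpha}$. Use the second entry when $t\le n^{1/\alpha}$, and the first otherwise. Both bounds are at most $Ck^{12}n^{2/\alpha-2}$. ∎

The next lemma constructs the bad windows. It must control a signed integral, because the steep line contributes with opposite signs on the two sides of the close pair.

**Lemma 5.5.** *There is $c>0$ such that, uniformly for $3\le k\le\log n$ and $n^{1/2}\le t\le n$,*
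$$P\big(\max_iW_i<ct/n\big)\le\exp\big\{-c^k\,nt^{-1}\,\eta\big(c(kt)^{-2}\big)^{k-3}\big\}+O(n^{-2}).$$

*Proof.* Mark the order statistics of the design whose ranks are multiples of $k+1$. Consecutive marks bound cells, each with exactly $k$ interior points. Given the marks, the cells contain independent samples from $f$ restricted to them.

Call a cell *long* if its length is at least $1/(2n\max f)$. Represent the uniform spacings as standard exponential variables divided by their sum, and choose one of these variables in each cell. With probability $1-O(n^{-2})$, the sum is at most $2n$ and at least a quarter of the chosen variables exceed 1. There are then at least $cn/k$ long cells.

In a long cell, use the affine coordinate in which the cell is $[0,20]$. One unit has original length at least $c/n$. Write $\eta_0=\eta\{c_1(kt)^{-2}\}$, with $c_1$ to be chosen. Consider the configuration
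$$z_1\in[16,16.5],\qquad\Delta=z_2-z_1\in[1/(2t),1/t],$$
$$z_3\in[18,18.5],\qquad z_4,\dots,z_k\in[z_3,z_3+\eta_0/2].$$
Its conditional probability is at least $c^kt^{-1}\eta_0^{k-3}$. By independence of the cells, it suffices to show that, on $\mathcal E_n$, this configuration gives $W_1\ge ct/n$, where the index 1 refers to $z_1$.

Every design point other than $z_2$ is at least one unit from $z_1$. So the terms with $j\ne2$ in (5.8) contribute $O(\log n)$ to $l_1(x)$, on a set of original length $O(n^{-1}\log n)$. Their contribution to $W_1$ is $O(n^{-1}\log^2n)$.

The remaining term is $p_{12}(x)(z_2-x)/\Delta$, which is nonnegative for $x\le z_2$. It vanishes for $x\ge18.5$, since the $k-1$ points $z_3,\dots,z_k,20$ are then closer to $x$ than $z_1$. In the cell coordinate, its negative part therefore has integral at most $2.5^2/(2\Delta)<4/\Delta$.

For $x\in[10,14]$, the $k$ nearest neighbors are $z_1,\dots,z_k$. Here $w_1,w_2\ge K(7/8)$, while $w_j\le c_1(kt)^{-2}$ for $j\ge3$. In the denominator of $p_{12}$, the pair $(1,2)$ contributes at least $K(7/8)^2/(4t^2)$. All other pairs together contribute at most $9K(0)c_1/t^2$. For small $c_1$, therefore, $p_{12}\ge1/2$, and the integral over $[10,14]$ is at least $8/\Delta$.

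The net integral is at least $4/\Delta\ge4t$. In the original coordinate, $W_1\ge ct/n-O(n^{-1}\log^2n)$. Since $t\ge n^{1/2}$, the lemma follows. ∎

### 5.4 Proofs of Theorems 3.1–3.3

**Proof of Theorem 3.1.** For (i), let $k_0$ be the least integer exceeding $3+\gamma/3$. In Lemma 5.4(b), we have $\alpha>5/3$, so $2/\alpha-2<-4/5$. Theorem 3.4(i) gives the result.

Now fix $3\le k\le3+\gamma/3$, and let constants depend on $k$. Either $k=3$ or $\gamma\ge3$, so Lemma 5.4(b) applies with
$$\alpha=1+2(k-3)/\gamma\in[1,5/3].$$
Since $\eta(z)\ge cz^{1/\gamma}$ for small $z$, Lemma 5.5 becomes
$$P(\max_iW_i<ct/n)\le\exp(-cnt^{-\alpha})+O(n^{-2}).\tag{5.10}$$
Take $t=n^{1/\alpha-\delta/4}$. For every small $\delta>0$, with probability tending to one,
$$n^{2/\alpha-2-\delta}\le\max_iW_i^2\le V_k\le V_k^+\le n^{2/\alpha-2+\delta}.\tag{5.11}$$
Since $2-2/\alpha=4(k-3)/\{\gamma+2(k-3)\}$, part (iii) follows from Theorem 3.4, Lemma 5.2, and (5.1).

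Part (ii) covers nonnormal errors and the critical case, and needs a separate argument. We first show that, for any constant $B_1\ge1$, there are nonrandom sequences $v,M,N$ such that
$$1\le M,N\le n^{1/20},\qquad N\ge B_1M^2,\qquad vn^{4/5}\ge B_1N,\tag{5.12}$$
and such that the event
$$\mathcal G_n=\mathcal E_n\cap\{v\le\max_iW_i^2\le V_k^+\le M^2v\}$$
has $\liminf P(\mathcal G_n)>0$.

If $\alpha<5/3$, use (5.11) with $v=n^{2/\alpha-2-\delta}$, $M=n^\delta$, $N=n^{3\delta}$, and $\delta$ small.

Suppose that $\alpha=5/3$. The $f$-probability of the window at $x$ has the Beta$(k,n-k+1)$ distribution, so $ER(x)^4\le C$. By Lemma 5.3,
$$E\{R^4L^21(L\le T)\}\le CT^{1/3},\qquad E\{L1(L>T)\}\le CT^{-2/3}.$$
Apply (5.9) to $\{L\le T\}$ and its complement. Markov's inequality gives
$$P\{(V_k^+)^{1/2}>2T/n\}\le CnT^{-5/3}.$$
Let $N\ge1$ be a constant, and put $v=N^2n^{-4/5}$. Then $P(V_k^+>M^2v)\le C(MN)^{-5/3}$, while (5.10) gives $\liminf P(\max_iW_i^2\ge v)\ge cN^{-5/3}$. A large constant $M$, independent of $N$, makes $\liminf P(\mathcal G_n)$ positive. Taking $N=B_1M^2$ gives (5.12).

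Given $A>1$, choose $B_2$ so that $D(h)>2AD(h_0)$ outside $I=[h_0/B_2,B_2h_0]$. Put $h_1=h_0/N$. Fix a design in $\mathcal G_n$ and an index $i$ with $W_i^2\ge v$. By (5.4) and Lemma 5.1(b), the $i$th row and column of the matrix of $Q_k(h_1)$ satisfy
$$|q_{i\cdot}|\ge c\Big(\frac{v}{nh_1}\Big)^{1/2}-\frac{CM(\kappa v)^{1/2}}{nh_1},\qquad|q_{\cdot i}|\le\frac{CMv^{1/2}}{nh_1}.$$
Put $z=(vN)^{1/2}n^{-2/5}$. It follows that
$$E_XQ_k(h_1)^2\ge\sigma^4\sum_j(q_{ij}+q_{ji})^2\ge cz^2.$$

Write $Q=Q_k(h_1)$. This form has mean zero and zero diagonal. Whittle's inequality, applied to its symmetrized coefficients, gives $E_XQ^4\le C(E_XQ^2)^2$. Hölder's inequality then gives
$$E_X\max(Q,0)=\tfrac12E_X|Q|\ge c(E_XQ^2)^{1/2}.$$
By the Paley–Zygmund inequality, $Q\ge c_0z$ with conditional probability at least $c_0$, where $c_0>0$ does not depend on $B_1$.

By (5.2) and (5.3), with conditional probability at least $1-c_0/2$,
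$$\sup_{h\in I}|Q_k(h)|\le C_2Mv^{1/2}n^{-2/5}\le C_2B_1^{-1/2}z,$$
where $C_2$ does not depend on $B_1$. Also, $D(h_1)\le CNn^{-4/5}\le CB_1^{-1/2}z$.

Choose $B_1$ large. By Lemma 5.2, with probability bounded away from zero,
$$F_k(h_1)\le(CB_1^{-1/2}-2c_0)z<-2C_2B_1^{-1/2}z\le\inf_{h\in I}F_k(h).$$
On this event $\hat h_k\notin I$, and Lemma 5.2 gives $\mathcal R_n>A$. ∎

**Proof of Theorem 3.2.** For each fixed $b>0$, the condition on $K$ gives
$$\log\{1/\eta(n^{-b})\}=\beta^{-1}\log\log n+O(1).$$
Hence, in Lemma 5.4(a),
$$\zeta_n^{2(k-3)}=n^{-(4/5)\{1+o(1)\}(k-3)/k_n^*}.$$
Theorem 3.4(i) now proves (i). Together with (5.1), it also gives the upper bound in the last assertion of (ii).

For the lower bound, take $t=n^{1-2a/5-\tau}$ in Lemma 5.5, with $0<\tau<1/10$. Uniformly in $k\in K_n$,
$$c^k\eta\{c(kt)^{-2}\}^{k-3}\ge\{c\,\eta(n^{-3})\}^k\ge n^{-2a/5-o(1)}.$$
By a union bound, $V_k\ge cn^{-4a/5-2\tau}$ for all $k\in K_n$, with probability tending to one. Since $\tau$ is arbitrary, Theorem 3.4(ii) completes the proof. ∎

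**Proof of Theorem 3.3.** Since $\zeta_n\to0$, Lemma 5.4(a) gives $V_k^+\le2n^{\delta-9/10}$ for all $k\ge c\log n$, almost surely for large $n$. Theorem 3.4(i) proves (i) under its first condition.

Under the second condition, it suffices to show that $\hat k>\log n$ almost surely for large $n$. Let $B=\{L\le n^{1/20}\}$. The calculation used for $G_1$ in Lemma 5.2 shows that $\int_B(\hat Y_k-m)^2$, centered at its conditional mean, is a form $G$ with $[G]^2\le Cn^{1/5}\kappa/n$. Thus $G=O(n^{-1/4})$ almost surely, uniformly in $k$.

For $k\le\log n$, we have $\operatorname{Leb}(B)\ge1/2$ by (3.1), and $\sum_il_i(x)^2\ge1/k$. Hence $\|\hat Y_k-m\|^2\ge c/\log n$. For $k\ge\log^2n$, Lemma 5.1(e) gives $B=[0,1]$ and $\|\hat Y_k-m\|^2\le C/\log^2n$. Since $\|e_k\|\le Cn^{-\rho}$ uniformly, the triangle inequality shows that the joint minimum has $\hat k>\log n$.

For (ii), put $y_n=\sup_{j\ge n}(\max K_j/\log j)$, which decreases to zero. Choose integers $n_j$ such that $y_n\le1/(j+1)$ for $n\ge n_j$. Let $\chi(u)=\exp\{-1/(1-u^2)\}$ for $|u|<1$, with $\chi=0$ elsewhere, and put $\chi_j(u)=\chi\{(1+1/j)u\}$. Define
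$$K(u)=C_0\sum_{j\ge1}\frac{2^{-j}n_j^{-4}}{1+\|\chi_j\|_{C^j}}\,\chi_j(u),$$
where $C_0$ makes the integral one. Every differentiated series converges uniformly. So $K$ is infinitely differentiable, and it satisfies (A4).

If $\chi_j(1-y_n)\ne0$, then $n<n_j$. Therefore $K(1-y_n)\le C_0n^{-4}$, and $\eta(n^{-3})\ge y_n$ for large $n$. Take $t=n^{1-\tau}$ in Lemma 5.5, with $\tau>0$ small. For every $k\in K_n$,
$$c^k\eta\{c(kt)^{-2}\}^{k-3}\ge(cy_n)^{y_n\log n}=n^{-o(1)}.$$
Thus $V_k\ge cn^{-2\tau}$ for all $k\in K_n$, with probability tending to one. With $\tau<\rho$, Theorem 3.4(ii) gives the required lower bound. The upper bound follows from (5.1) and Lemma 5.2. ∎

## References

1. L. Cavalier and Yu. Golubev, Risk hull method and regularization by projections of ill-posed inverse problems. *Annals of Statistics*, **34** (2006), 1653–1677.
2. T.-K. Chang, W.-S. Deng, J.-H. Lin, and C. K. Chu, Integrated cross-validation for the random design nonparametric regression. *Taiwanese Journal of Mathematics*, **9** (2005), 123–141.
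3. J. Fan and I. Gijbels, *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London, (1996).
4. P. Hall and B. A. Turlach, Interpolation methods for adapting to sparse design in nonparametric regression. *Journal of the American Statistical Association*, **92** (1997), 466–476.
5. W. Härdle and J. S. Marron, Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics*, **13** (1985), 1465–1481.
6. H. Holzmann and A. Meister, Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494, (2024).
7. C. G. J. Jacobi, De formatione et proprietatibus determinantium. *Journal für die reine und angewandte Mathematik*, **22** (1841), 285–318.
8. W. M. Kouw and M. Loog, Effects of sampling skewness of the importance-weighted risk estimator on model selection. arXiv:1804.07344, (2018).
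9. A. Lewbel and S. M. Schennach, A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics*, **136** (2007), 189–211.
10. B. Seifert and T. Gasser, Finite-sample variance of local polynomials: Analysis and solutions. *Journal of the American Statistical Association*, **91** (1996), 267–275.
11. R. Shibata, An optimal selection of regression variables. *Biometrika*, **68** (1981), 45–54.
12. S. Viel, Nearest-neighbour matching on unbounded supports and covariate shift transfer. arXiv:2605.16027, (2026).
13. K. Wang, Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160, (2023).
14. N. Weill and K. Wang, Pseudo-labeling for unsupervised domain adaptation with kernel GLMs. arXiv:2603.19422, (2026).
15. P. Whittle, Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, **5** (1960), 302–305.
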